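# On the Global Convergence of RLVR: Uniform Gradient Gap and Polynomial-Time Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement Learning with Verifiable Rewards (RLVR) relies on softmax policy gradients, which can need exponential time on general decision processes. Suk and Duan showed that RLVR converges quickly on a prompt whose *Gradient Gap* stays bounded away from zero, but left open when this happens. We prove that it happens at every parameter value for a broad class of verifiers, when the policy has one vector of logits per subgoal. The class contains all finite-state verifiers and all monotone recursive decompositions into subgoals. We then prove that sampled GRPO, with a fixed learning rate and no regularization, reaches the global optimum in polynomial time for every fixed vocabulary size, provided the solvable subgoals occur as prompts. The initial success rate on hard prompts may be exponentially small, and no curriculum is scheduled. For arbitrary prompt distributions, the same theorem converts the base model's pass@$M$ into pass@1, in time polynomial also in the vocabulary size. Binary deterministic rewards are essential: one token with partial credit or a random verdict can make the training time exponential.

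## 1 Introduction

RLVR post-trains a language model by sampling several responses to a prompt, checking each one automatically, and moving toward those that pass. GRPO [16] and Dr. GRPO [10] do this without a critic, and are often run without regularization.

General theory gives little reason to expect success. Even with exact gradients, three actions, and uniform start states and initial policy, softmax policy gradient can take exponentially many steps [9]. For binary rewards, Suk and Duan [17] showed that progress is governed by the Gradient Gap, the difference between the mean scores of correct and incorrect responses. Their linear rate assumes that the gap along the update direction stays bounded below, which they verify for a policy with two responses. They leave open the effects of sampling noise, conflict between prompts, and curricula.

This paper answers these questions for verifiers that check a response by reducing goals to subgoals. Our contributions are:

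- **A uniform Gradient Gap.** The gap of every prompt has $\ell_1$ norm at least $2$ at every parameter value, and the gaps of different prompts never conflict (Theorem 1).
- **Polynomial-time global convergence.** Sampled GRPO with a fixed learning rate learns every goal that can be reached, in short steps, from goals it has already learned (Theorem 2). For a fixed vocabulary size, this gives global optimality in polynomial time when all solvable goals are prompts (Corollary 1).
- **From pass@$M$ to pass@1.** For any prompt distribution, training attains the base model's pass@$M$ accuracy with a single attempt (Corollary 2).
- **The role of binary rewards.** With partial credit or a noisy verifier, the same algorithms can need exponential time on a prompt that the base model solves with inverse-polynomial probability (Theorem 3).

### 1.1 Related Works

Agarwal et al. [1] proved that exact softmax policy gradient improves the value of every state and converges asymptotically. Their polynomial rates for softmax policies need a log barrier or natural gradients. The $O(1/k)$ rate of Mei et al. [11] depends on the smallest probability that the iterates ever give an optimal action. Li et al. [9] showed that the hidden cost can be exponential. Sampled updates with constant learning rates also converge globally [13, 15], but those results give no bound polynomial in the size of the problem. We obtain such a bound for deterministic binary rewards, to our knowledge for the first time.

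Recent rates for RLVR rest on other structure. Barzilai et al. [2] assume that one target composition keeps a uniform advantage at every step. Mousavi-Hosseini and Erdogdu [14] allow linear features, but assume a unique correct response with a margin. Chen et al. [3] find optimal schedules for population gradient flow on conjunctions of one-token choices, and Huang et al. [7] study implicit curricula on specific compositional tasks. We assume no margin or unique solution, allow advantages to change sign during training, and analyze finite groups.

Our proofs build on the log-odds expansion of [17], the view of group updates as reweighted gradients [4], and the observation that sampling noise vanishes with the gradient [13]. Theorem 1 extends two known inequalities: the bandit Łojasiewicz inequality of [11] in the binary case, and the Poincaré inequality for monotone Boolean functions [6]. Our verifier model is related to recursive decision processes [5].

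## 2 Problem Set-Up

**Verifier.** Fix a vocabulary of $A\ge2$ tokens and a set of $S$ *goals*. A *task* $q=(f;s_1,\dots,s_b)$ is a list of $b\ge0$ goals, with repeats allowed, and a nondecreasing function $f:\{0,1\}^b\to\{0,1\}$. For $b=0$ the task is an immediate acceptance or rejection. We identify a goal $s$ with the task $(\mathrm{id};s)$. The verifier assigns to each goal $s$ and token $a$ a task, written $sa$.

**Language Model.** The parameter $\theta$ has $D=SA$ coordinates, and $\pi_\theta(a\mid s)\propto e^{\theta(s,a)}$. The base model $\theta_0$ is arbitrary. Responses are generated recursively:

- To respond to a task, the model attempts $s_1,\dots,s_b$ in order. The reward is $f$ applied to their outcomes.
- To attempt a goal $s$, it emits $a\sim\pi_\theta(\cdot\mid s)$ and responds to $sa$. The outcome is the reward of that response.

Prompts are tasks drawn from a distribution $\mu$. Training uses only the final reward of the whole response.

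**Assumption 1 (Bounded Length).** Every attempt at a goal, and every response to a prompt, has at most $T$ tokens.

In particular, a goal cannot recur inside an attempt at itself, and every prompt lists at most $T$ goals.

The case $b\le1$ contains every deterministic finite-horizon decision process with a binary terminal reward, with (state, time) pairs as goals. Conjunctions describe theorem proving, where a tactic replaces a goal by subgoals. Disjunctions and majorities describe retries and voting. Logits are shared wherever a goal occurs, so the number of prompts and of verifier configurations can be exponential in the size of the model.

Let $J_q$ be the success probability of task $q$, let $V(s)=J_s$, and let $J=\mathbb E_{q\sim\mu}J_q$. Write $F(x)=\mathbb E f(Z)$ for independent $Z_i\sim\mathrm{Bernoulli}(x_i)$. Then
$$J_q=F\big(V(s_1),\dots,V(s_b)\big),\qquad V(s)=\sum_a\pi_\theta(a\mid s)\,J_{sa}.\tag{1}$$

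**Policy Gradient.** At step $k$, draw $q\sim\mu$ and $n\ge2$ independent responses, of which $m$ are correct. Let $\hat g^+$ and $\hat g^-$ be the averages of the score $\nabla\log\pi_{\theta_k}(\vec o\mid q)$ over the correct and the incorrect responses. The update is
$$\theta_{k+1}=\theta_k+\alpha u_k,\qquad u_k=\frac{c(q,m)}{T}\,(\hat g^+-\hat g^-),\tag{2}$$
with $u_k=0$ if $m\in\{0,n\}$. The weights $c(q,m)$ are arbitrary numbers in $[\lambda,1]$, for some $\lambda>0$.

The standard update $\frac1{nT}\sum_i\hat A_i\nabla\log\pi_{\theta_k}(\vec o_i\mid q)$ has this form. Writing $\bar r$ and $\hat\sigma$ for the mean and standard deviation of the group's rewards:

- *Dr. GRPO* uses $\hat A_i=r_i-\bar r$, so $c=m(n-m)/n^2$.
- *GRPO* uses $\hat A_i=(r_i-\bar r)/\hat\sigma$, with $0/0=0$, so $c=\sqrt{m(n-m)}/n$.

Both allow $\lambda=1/(2n)$. Throughout, GRPO means this on-policy update, with the constant length normalizer $T$ and no KL term.

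**Objective.** We bound the number of steps that (2) needs, with no hypothesis on the training trajectory. Values at $\theta_k$ are written $\pi_k$, $V_k$, $J_q(k)$ and $J(k)$.

## 3 Landscape-Level Analysis

### 3.1 Key Ingredients: Gradient Gap and Reward Variance

Let $v_q=J_q(1-J_q)$ be the reward variance, and write $v(s)=v_s$ for a goal. When $v_q>0$, let $g_q^+$ and $g_q^-$ be the expected score conditioned on success and on failure. The Gradient Gap of [17] is $g_q^+-g_q^-$. Since $\nabla J_q=J_qg_q^+=-(1-J_q)g_q^-$, we have
$$\nabla J_q=v_q\,(g_q^+-g_q^-).\tag{3}$$

### 3.2 Main Findings

**Theorem 1 (Uniform Gradient Gap).** *For every $\theta$ and all tasks $q,q'$ with $v_q,v_{q'}>0$:*

*(a) $\|g_q^+-g_q^-\|_1\ge2$, and hence $\|g_q^+-g_q^-\|_2\ge2/\sqrt D$.*

*(b) The gaps of $q$ and $q'$ do not have opposite signs in any coordinate.*

Thus the uniform gap hypothesis of [17] holds automatically along each prompt's gradient. Both bounds in (a) are attained by a uniform policy on one goal at which half of the tokens are accepted. Monotonicity of $f$ is needed: the exclusive-or of two goals with $V=1/2$ has gap zero.

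**Sketch of Proof.** As a response unfolds, its conditional success probability moves from $J_q$ to $0$ or $1$. The expected distance traveled is therefore at least $2v_q$. All of this movement comes from the policy's own tokens, and monotonicity prevents their contributions to the gradient from cancelling. Appendix A gives the details.

## 4 Training-Level Analysis

A uniform gap is not enough for fast learning. By (3), a prompt with an exponentially small success rate still has an exponentially small gradient. It must wait for its subgoals to be learned elsewhere, and during the wait training may suppress the very token it will later need. This is the mechanism behind the lower bound of [9]. We show that binary rewards keep this damage polynomial.

### 4.1 Key Ingredients: Plans and Reachable Goals

Fix an integer $\ell\ge0$. A *plan* for a prompt $q$ consists of at most $\ell$ successive substitutions. Each one picks an occurrence of a goal $s$ in the current task and a token $a$, and replaces that occurrence by $sa$. The result is again a task $(f';s_1',\dots,s'_{b})$ with $b\le T$.

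For a set $R$ of goals, let $V_0^R$ equal $1$ on $R$ and $V_0$ elsewhere. Define
$$\rho_R(q)=\max_{\text{plans for }q}\ \Big(\prod_{\text{substitutions }(s,a)}\pi_0(a\mid s)\Big)\,F'\big(V_0^R(s'_1),\dots,V_0^R(s'_b)\big).\tag{4}$$
This is the base model's chance of solving $q$ by a short plan when the goals in $R$ are granted. It is nondecreasing in $R$, and the empty plan gives $\rho_R(q)\ge J_q(0)$.

Say that $q$ *requires* $s$ if $J_q\le V(s)$ for all $\theta$. Examples are $q=s$ and any conjunction containing $s$. For $p\in(0,1]$, set $R_0=\emptyset$ and
$$R_{j+1}=R_j\cup\Big\{s:\ \mathbb E_{q\sim\mu}\big[\rho_{R_j}(q)\,\mathbf 1\{q\text{ requires }s\}\big]\ge p\Big\}.\tag{5}$$
The goals in $R=\bigcup_jR_j$ are *$(p,\ell)$-reachable*. This set is determined by the verifier, the prompt distribution and the base model. The algorithm does not know it.

### 4.2 Main Findings

**Theorem 2 (Convergence with a Fixed Learning Rate).** *Fix $\ell\ge0$ and $\zeta\in(0,1/2]$. Put $\kappa=5+\log_2A$ and $\xi=\zeta/(3T+3\ell\kappa)$. Suppose that*
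$$0<\alpha\le\alpha_0:=\frac{\lambda\xi^2}{400\,nSDT^3},\qquad\text{and let}\qquad C:=\frac{12\,TSD}{\lambda\alpha\xi}\Big(\frac{2ATD}{\xi}\Big)^{\ell\kappa}.$$
*Let $p\in(0,1]$, and let $R$ be the set of $(p,\ell)$-reachable goals. If $K^{1-\zeta}\ge2TC/p$, then with probability at least $1-K^{-2}$,*
$$\mathbb E_{q\sim\mu}\Big[\rho_R(q)\,\big(1-J_q(K)\big)\Big]\le\frac{C}{K^{1-\zeta}}.\tag{6}$$

The bound is for the last iterate. The number of stages in (5), which can be as large as $S$, appears in no exponent.

Call a task *solvable* if some response to it is correct. The optimal value $J^\star$ is the probability that a prompt is solvable.

**Corollary 1 (Global Optimality in Polynomial Time).** *Suppose each solvable goal is a prompt with probability at least $\mu_{\min}$, and $\pi_0(a\mid s)\ge\pi_{\min}$ for all $s,a$. Then Theorem 2, with $\ell=1$ and $p=\mu_{\min}\pi_{\min}$, gives*
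$$J^\star-J(K)\le C/K^{1-\zeta}.$$
*In particular, with $\zeta=1/2$ and $\alpha=\alpha_0$, GRPO and Dr. GRPO are $\varepsilon$-optimal with probability at least $1-K^{-2}$ once*
$$K\ \ge\ \mathrm{poly}(n)\,(SAT)^{O(\log A)}\Big(\frac1\varepsilon+\frac1{\mu_{\min}\pi_{\min}}\Big)^2.$$

Uniform prompts over the goals and a uniform base model give $\mu_{\min}\pi_{\min}=1/(SA)$. These are the conditions under which general decision processes can take exponential time [9]. Individual prompts may start with success rate $A^{-T}$.

**Corollary 2 (From pass@$M$ to pass@1).** *Let $\mu$ be arbitrary, and let $\mathrm{pass@}M=\mathbb E_q[1-(1-J_q(0))^M]$. Then Theorem 2, with $\ell=0$ and $p=1$, gives*
$$J(K)\ \ge\ \mathrm{pass@}M-MC/K^{1-\zeta}\qquad\text{for all integers }M\ge1.$$
*For $\zeta=1/2$ and $\alpha=\alpha_0$, the constant $C$ is polynomial in $S,A,T,n$ and $1/\lambda$.*

Even the case $\ell=0$ goes beyond pass@$M$. Let the prompts be $s_1\wedge\dots\wedge s_j$, with $j$ uniform in $\{1,\dots,h\}$, and let $V_0(s_j)=p_0$. All these goals are $(p_0/h,0)$-reachable. The last prompt is therefore learned in time polynomial in all parameters, although its initial success rate is $p_0^h$.

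**The Importance of Binary Deterministic Rewards.** Consider one-token responses with one correct token $a^\star$, one further token $a^\circ$, and $h=A-2$ incorrect tokens. Let $\theta_0(a^\circ)=\log h$, with all other logits zero, so that $\pi_0(a^\star)=1/(2h+1)$. If $a^\circ$ has reward $0$, Theorem 2 gives convergence in polynomial time. Changing that one reward destroys the guarantee.

**Theorem 3 (Exponential Slowdown from Partial Credit or Noise).** *In this instance, give $a^\circ$ either the reward $1/2$ or an independent $\mathrm{Bernoulli}(1/2)$ reward. Suppose $Y^\star:=h/(3000\sqrt n)\ge1$. For GRPO or Dr. GRPO with any $\alpha\in(0,1]$, with probability at least $4/5$,*
$$\pi_k(a^\star)\le\frac{e^2}{h}\qquad\text{for all }k\le\frac{e^{Y^\star}-1}{60\,\alpha\sqrt n}.$$

The expected reward thus stays below $0.51$ for a number of steps exponential in $A/\sqrt n$, while the optimum is $1$. Attraction to mediocre actions is known for exact gradients [8, 12]. Theorem 3 shows that it separates binary from graded verification for the sampled algorithms.

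**Implications for GRPO and Dr. GRPO.**

- *Learning rate.* The threshold $\alpha_0$ does not depend on the accuracy, the training horizon, the prompt distribution or the base model. Groups of two responses suffice.
- *Stagnation.* Suk and Duan suggest that a fixed learning rate may hold GRPO below perfect accuracy. In our model this cannot happen for $\alpha\le\alpha_0$. By (6) and the Borel–Cantelli lemma, $J_q(K)\to1$ almost surely for every solvable prompt in the support of $\mu$.
- *Curriculum.* Sampling from one fixed mixture of easy and hard prompts is enough for polynomial time.

**Sketch of Proof for Theorem 2.** By Theorem 1, the log-odds of each goal rises in proportion to the reward variance that training encounters there. A truncated log-odds has range $O(\log K)$, so the total variance over $K$ steps is logarithmic in $K$. This one budget controls the sampling noise. It also bounds the total downward pressure on the tokens of a goal that has not yet been learned. A deterministic lemma about softmax then shows that these tokens keep enough probability, however long the goal waits. Finally, each step at which some reachable goal is unlearned uses up a definite part of the budget. Appendices B and C give the details.

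## 5 Discussion and Future Directions

Binary deterministic feedback gives policy gradient structure that general rewards lack. A prompt with intermediate accuracy must have a large gradient, and an unlearned goal can be misled only for a bounded total amount.

The main restriction is that the policy sees the current goal and has separate logits for it. Coarser parameter sharing can lead to suboptimal limits [2], and we make no claim about general neural networks. We also do not cover normalization by each response's own length. The polynomials are not optimized, and we do not know whether the exponent $\log A$ in Corollary 1 is necessary.

## Appendix A: Proof of Theorem 1

Define
$$B(s,a)=\pi_\theta(a\mid s)\,\big(J_{sa}-V(s)\big),\qquad I(q,s)=\sum_{i:\,s_i=s}\partial_iF\big(V(s_1),\dots,V(s_b)\big).$$
By monotonicity, each $\partial_iF$ lies in $[0,1]$. Let $P(s,s')=\sum_a\pi_\theta(a\mid s)I(sa,s')$. This matrix is nonnegative, and it is nilpotent because no goal recurs inside itself. Put
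$$N(q,s)=\sum_{s'}I(q,s')\sum_{j\ge0}P^j(s',s)\ \ge\ I(q,s).$$

**Lemma 1 (Gradient Structure).** *For every task $q$, goals $s,s'$ and token $a$,*
$$\frac{\partial J_q}{\partial\theta(s,a)}=N(q,s)B(s,a),\qquad N(q,s')\ge N(q,s)N(s,s'),\qquad v_q\le\sum_sI(q,s)\,v(s).$$
*If $q$ is a prompt, then $N(q,s)\le T$.*

*Proof.* Differentiating (1) gives
$$\frac{\partial V(s')}{\partial\theta(s,a)}=\mathbf 1\{s'=s\}B(s,a)+\sum_{s''}P(s',s'')\frac{\partial V(s'')}{\partial\theta(s,a)}.$$
Solving this system and applying the chain rule proves the first claim.

The quantity $N(q,s')$ is a sum of nonnegative weights over paths of goals from $q$ to $s'$. No path of positive weight visits $s$ twice, so the paths through $s$ contribute exactly $N(q,s)N(s,s')$. This proves the second claim. Replacing every $\partial_iF$ by $1$ turns $N(q,s)$ into the expected number of attempts at $s$, which is at most $T$ for a prompt.

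For the variance bound, reveal the independent outcomes $Z_1,\dots,Z_b$ one at a time. The $i$-th increment of the Doob martingale of $f(Z)$ is $Z_i-V(s_i)$ times a function of $Z_1,\dots,Z_{i-1}$. That function is nonnegative by monotonicity and has mean $\partial_iF$. A Bernoulli variable has mean absolute deviation equal to twice its variance, so
$$2v_q=\mathbb E|f(Z)-J_q|\le\sum_i2v(s_i)\,\partial_iF.\qquad\square$$

Now let $a$ be the first token of an attempt at $s$, and let $r$ be its outcome. The triangle inequality and Lemma 1 give
$$2v(s)=\mathbb E|r-V(s)|\le\mathbb E|J_{sa}-V(s)|+\mathbb E|r-J_{sa}|\le\|B(s,\cdot)\|_1+\sum_{s'}P(s,s')\,2v(s').$$
Iterating this bound, and applying Lemma 1 to $q$, yields
$$2v_q\le\sum_sN(q,s)\,\|B(s,\cdot)\|_1=\|\nabla J_q\|_1.\tag{7}$$
Part (a) follows from (3) and Cauchy–Schwarz. Part (b) holds because coordinate $(s,a)$ of every gap is a nonnegative multiple of $B(s,a)$. $\blacksquare$

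## Appendix B: Proofs of Convergence Guarantees

Fix $K$ as in Theorem 2. Since $K\ge2TC$, we have $K\ge3D$ and $K\ge T$. Write
$$\delta=1/K,\qquad\Lambda=\log(K+1),\qquad\chi=e^{\xi\Lambda},\qquad w_k=\mathbb E_{q\sim\mu}\,v_q(\theta_k),\qquad W=\sum_{k<K}w_k.$$
Note that $1\le\Lambda\le\chi/\xi$. Let $\mathbb E_k$ denote expectation given the history up to $\theta_k$, and let $\bar u_k=\mathbb E_ku_k$.

We use four lemmas, all proved in Appendix C.

**Lemma 2 (Mean Update).** *We have $\|u_k\|_\infty\le1$ and $\mathbb E_k\|u_k\|_\infty^2\le nw_k$. There are $d_k(s)\in[0,n]$, determined by $\theta_k$, such that*
$$\bar u_k(s,a)=d_k(s)B_k(s,a),\qquad\langle\bar u_k,\nabla V_k(s)\rangle\ge\frac{4\,d_k(s)\,v_k(s)^2}{D},\qquad w_k\le\frac T{2\lambda}\sum_sd_k(s)v_k(s).$$

No other property of the update is used. These properties survive averaging, so Theorem 2 also covers minibatches of prompts and exact gradient ascent on $J$. The latter is the mean update for $n=2$ and $c=1/2$.

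**Lemma 3 (Progress under Noise).** *With probability at least $1-K^{-2}$, the following hold for all goals $s$ and all $0\le j\le k\le K$:*

*(i) $V_k(s)+\delta\ge V_j(s)/\chi$ and $1-V_j(s)+\delta\ge(1-V_k(s))/\chi$;*

*(ii) $\alpha\sum_{i<K}d_i(s)v_i(s)\le D\Lambda$;*

*(iii) $\|\theta_k-\theta_0-\alpha\sum_{i<k}\bar u_i\|_\infty\le\xi\Lambda-\alpha$.*

**Lemma 4 (Softmax with Bounded Outflow).** *Let $\sigma$ be the softmax map, and let $x:[0,t]\to\mathbb R^A$ be continuous and piecewise linear. Suppose that almost everywhere*
$$\sum_a\dot x_a=0,\qquad\dot x_a\ge-\nu\,\sigma_a(x)\quad\text{for all }a,$$
*where $\nu\ge0$, $\int_0^t\nu\le U$ and $U\ge4$. Then $\sigma_a(x(t))\ge(AU)^{1-\kappa}\,\sigma_a(x(0))$ for all $a$.*

**Lemma 5 (Perturbing a Task).** *Let $f$ be nondecreasing with $b\le T$ inputs. If $x,y\in[0,1]^b$ and $t\in[0,1]$ satisfy $y_i+\delta\ge tx_i$ for all $i$, then $F(y)+T\delta\ge t^TF(x)$.*

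### B.1 Proof of Theorem 2

Work on the event of Lemma 3. Call a goal *mastered at step $k$* if $V_i(s)\ge1-1/(2T)$ for some $i\le k$. Let $H_k$ be the set of these goals. It grows with $k$.

**Step 1: Unmastered goals keep their tokens.** Put $U=2TD\chi^3/\xi\ge4$ and $\Gamma=(AU)^\kappa$. We claim that for $k\le K$,
$$\pi_k(a\mid s)\ge\pi_0(a\mid s)/\Gamma\qquad\text{for all }s\notin H_k\text{ and all }a.\tag{8}$$

Let $x$ interpolate linearly between the points $x(i)=\theta_0(s,\cdot)+\alpha\sum_{j<i}\bar u_j(s,\cdot)$, for $0\le i\le k$. By Lemma 3(iii) and $\|\bar u_i\|_\infty\le1$, the path stays within $\xi\Lambda$ of $\theta_i(s,\cdot)$ in sup norm on $[i,i+1]$. On that interval, $\sigma_a(x)$ and $\pi_i(a\mid s)$ therefore agree up to a factor $\chi^2$. The same holds for $\sigma_a(x(k))$ and $\pi_k(a\mid s)$.

On $(i,i+1)$ we have $\dot x_a=\alpha d_i(s)B_i(s,a)$, which sums to zero over $a$. Since $s$ is unmastered, $V_i(s)\le2Tv_i(s)$. Hence
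$$\dot x_a\ \ge\ -\alpha d_i(s)V_i(s)\,\pi_i(a\mid s)\ \ge\ -2T\chi^2\alpha\,d_i(s)v_i(s)\,\sigma_a(x).$$
By Lemma 3(ii), the coefficient $2T\chi^2\alpha\,d_i(s)v_i(s)$ integrates to at most $2TD\Lambda\chi^2\le U$. Lemma 4 gives
$$\pi_k(a\mid s)\ge\chi^{-2}(AU)^{1-\kappa}\,\pi_0(a\mid s).$$
Since $\chi^2\le AU$, this proves (8).

**Step 2: Plans remain available.** Put $\Xi=2\Gamma^\ell\chi^T$. We claim that for every prompt $q$ and $k\le K$,
$$\rho_{H_k}(q)\le\Xi\,\big(J_q(k)+T\delta\big).\tag{9}$$

Take a plan attaining $\rho_{H_k}(q)$. Undo each substitution made at a goal in $H_k$, together with all substitutions nested inside it. This removes factors that are at most $1$ from (4) and replaces some outcomes by sure successes, so it cannot lower the plan's value. We may therefore assume that all substitutions are made outside $H_k$. By (8), their joint probability under $\pi_k$ is at least $\Gamma^{-\ell}$ times their probability under $\pi_0$.

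Lemma 3(i) gives $V_k+\delta\ge t\,V_0^{H_k}$ at every goal, with $t=(1-\frac1{2T})/\chi$. Here $t^T\ge1/(2\chi^T)$. By Lemma 5,
$$F'(V_k)+T\delta\ge F'(V_0^{H_k})/(2\chi^T),$$
where $F'$ is evaluated at the goals remaining in the plan. Finally, $J_q(k)$ is at least the probability of the substitutions under $\pi_k$ times $F'(V_k)$. This proves (9).

**Step 3: The variance budget.** Lemmas 2 and 3(ii) give $W\le TSD\Lambda/(2\lambda\alpha)$, and so $W+T\le TSD\chi/(\lambda\alpha\xi)$. Since $(3\ell\kappa+2T+1)\xi\le\zeta$,
$$\Xi\,\chi^T\,(W+T)\le\frac C6\,\chi^{3\ell\kappa+2T+1}\le\frac C6(K+1)^\zeta\le\frac C3K^\zeta.\tag{10}$$

**Step 4: All reachable goals are mastered early.** Suppose $R\not\subseteq H_k$. Choose the least $j$ with $R_{j+1}\not\subseteq H_k$, and choose $s\in R_{j+1}\setminus H_k$. Then $R_j\subseteq H_k$, so $s$ satisfies the condition in (5). Every prompt that requires $s$ has $1-J_q(k)\ge1-V_k(s)\ge1/(2T)$. By (9),
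$$\frac p{2T}\le\mathbb E_q\big[\rho_{H_k}(q)(1-J_q(k))\big]\le\Xi\,(w_k+T\delta).$$
Sum this over all such $k<K$. By (10), their number is at most
$$\frac{2T}p\,\Xi\,(W+T)\le\frac{2TC}{3p}K^\zeta\le\frac K3.$$
Thus $R\subseteq H_k$ for at least $2K/3$ of the steps $k<K$.

**Step 5: The last iterate.** Fix a step $k<K$ with $R\subseteq H_k$. Apply Lemma 5 to the nondecreasing function $z\mapsto1-f(\mathbf 1-z)$, using the second inequality of Lemma 3(i). This gives
$$1-J_q(K)\le\chi^T\big(1-J_q(k)+T\delta\big).$$
Multiply by (9), use $T\delta\le1$, and average over $q$:
$$\mathbb E_q\big[\rho_R(q)(1-J_q(K))\big]\le\Xi\chi^T(w_k+2T\delta).$$
By Step 4, some such $k$ has $w_k\le3W/(2K)$. For that $k$, the right side is at most $2\,\Xi\chi^T(W+T)/K$. Now (10) yields (6). $\blacksquare$

### B.2 Proof of Corollary 1

We show that every solvable goal $s$ lies in $R$, by induction along the acyclic order of goals. Take a successful attempt at $s$, with first token $a$. The goals of $sa$ that succeed in this attempt are solvable, so they lie in some $R_j$ by induction. By monotonicity, granting them makes $sa$ succeed surely. Hence $\rho_{R_j}(s)\ge\pi_{\min}$. The prompt $s$ requires $s$ and has probability at least $\mu_{\min}$, so $s\in R_{j+1}$.

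The empty plan now gives $\rho_R(q)=1$ for every solvable prompt. The left side of (6) is therefore at least $J^\star-J(K)$. The step count follows by substituting $\alpha_0$ and $\lambda=1/(2n)$ into $C$. $\blacksquare$

### B.3 Proof of Corollary 2

Let $y_q=1-(1-J_q(0))^M$. Then $y_q\le1$ and $y_q\le MJ_q(0)\le M\rho_R(q)$. Hence
$$y_q-J_q(K)\le y_q\,(1-J_q(K))\le M\rho_R(q)\,(1-J_q(K)).$$
Average over $q$ and apply (6). $\blacksquare$

## Appendix C: Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma 2

Coordinate $(s,a)$ of a score is a sum of at most $T$ terms, each equal to $-\pi_k(a\mid s)$ or $1-\pi_k(a\mid s)$. It therefore lies in a fixed interval of length $T$. This gives $\|u_k\|_\infty\le1$.

Given $q$, the event $0<m<n$ has probability at least $2v_q$, as the first two responses show. On this event $m(n-m)\ge n-1$, while $\mathbb E\,m(n-m)=n(n-1)v_q$. Its probability is thus at most $nv_q$. Since $u_k=0$ outside the event, $\mathbb E_k\|u_k\|_\infty^2\le nw_k$.

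Given $q$ and rewards with $0<m<n$, the averages $\hat g^\pm$ have means $g_q^\pm$. By (3),
$$\mathbb E_k[u_k\mid q]=\frac{\omega_q}{T}\nabla J_q,\qquad\omega_q=\frac{\mathbb E[c(q,m)\mathbf 1\{0<m<n\}]}{v_q}\in[2\lambda,n].$$
If $v_q=0$, then $u_k$ and $\nabla J_q$ both vanish, and we set $\omega_q=2\lambda$.

Define $d_k(s)=\mathbb E_q[\omega_qN(q,s)]/T$. Lemma 1 gives $d_k(s)\le n$, the formula for $\bar u_k$, and the bound on $w_k$. It also gives $d_k(s')\ge d_k(s)N(s,s')$. Therefore
$$\langle\bar u_k,\nabla V_k(s)\rangle=\sum_{s'}d_k(s')N(s,s')\|B_k(s',\cdot)\|_2^2\ge d_k(s)\,\|\nabla V_k(s)\|_2^2\ge\frac{4\,d_k(s)v_k(s)^2}D,$$
where the last step uses (7). $\square$

### C.2 Proof of Lemma 3

Consider the truncated log-odds
$$\psi(s)=\log\frac{V(s)+\delta}{1-V(s)+\delta}\in[-\Lambda,\Lambda].$$

**Smoothness.** Move along a direction $u$ with $\|u\|_\infty=1$. The log-probability of a token has first derivative in $[-2,2]$ and second derivative in $[-1,0]$. The log-probability $L$ of an attempt therefore satisfies $|L'|\le2T$ and $-T\le L''\le0$.

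Each of $\log(V+\delta)$ and $\log(1-V+\delta)$ is a log-sum-exp of such functions and of the constant $\log\delta$. Its first derivative is a weighted mean of the $L'$. Its second derivative is a weighted mean of the $L''$ plus a weighted variance of the $L'$, so it lies in $[-T,4T^2]$. For a general direction $u$ we obtain
$$|\psi'|\le4T\|u\|_\infty,\qquad|\psi''|\le5T^2\|u\|_\infty^2.\tag{11}$$

**Drift.** We have $\nabla\psi=\frac{1+2\delta}{v+\delta+\delta^2}\nabla V$, and this coefficient is at least $1/(v+\delta)$. Also $v^2/(v+\delta)\ge v-\delta$. By Lemma 2 and (11),
$$\mathbb E_i\big[\psi_{i+1}(s)-\psi_i(s)\big]\ge\frac{4\alpha}Dd_i(s)\big(v_i(s)-\delta\big)-\frac52\alpha^2T^2nw_i.\tag{12}$$

**Concentration.** Let $X_i$ be any of the at most $3D$ sequences $\psi_{i+1}(s)-\psi_i(s)$ and $\pm\alpha u_i(s,a)$. Then $|X_i|\le4\alpha T$ and $\mathbb E_iX_i^2\le16\alpha^2T^2nw_i$. Put $\beta=16/\xi$, so that $|\beta X_i|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, for each $j$ the process
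$$k\mapsto\exp\sum_{j\le i<k}\Big(\beta\,\mathbb E_iX_i-\beta X_i-16\beta^2\alpha^2T^2nw_i\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it exceeds $e^{4\Lambda}$ with probability at most $K^{-4}$.

Take a union bound over the sequences and over $j<K$, using $K\ge3D$. With probability at least $1-K^{-2}$, for all $j\le k\le K$,
$$\sum_{j\le i<k}X_i\ge\sum_{j\le i<k}\mathbb E_iX_i-16\beta\alpha^2T^2nW-\frac{4\Lambda}\beta.\tag{13}$$

**Closing the estimate.** Work on this event, and define the random quantity
$$\mathcal E=19\beta\alpha^2T^2nW+4\Lambda/\beta+2\alpha n.$$
By (12), (13), $d_i\le n$ and $D\ge2$,
$$\psi_k(s)-\psi_j(s)\ge\frac{4\alpha}D\sum_{j\le i<k}d_i(s)v_i(s)-\mathcal E.\tag{14}$$
Take $j=0$ and $k=K$, and then sum over $s$ using Lemma 2:
$$\alpha\sum_{i<K}d_i(s)v_i(s)\le\frac{D(2\Lambda+\mathcal E)}4,\qquad W\le\frac{TSD\,(2\Lambda+\mathcal E)}{8\lambda\alpha}.\tag{15}$$
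Insert the bound on $W$ into the definition of $\mathcal E$. Since $\alpha\le\alpha_0$,
$$\mathcal E\le\frac\xi{10}(2\Lambda+\mathcal E)+\frac{\xi\Lambda}4+\frac{\xi\Lambda}{20},$$
and hence $\mathcal E\le\xi\Lambda$.

Claim (ii) now follows from (15). Claim (iii) follows from (13) for the sequences $\pm\alpha u_i(s,a)$, because the error there is at most $\mathcal E-\alpha$.

For (i), inequality (14) gives $\psi_k(s)\ge\psi_j(s)-\xi\Lambda$. The logistic function maps $\psi$ to $(V+\delta)/(1+2\delta)$ and $-\psi$ to $(1-V+\delta)/(1+2\delta)$. Lowering its argument by $\xi\Lambda$ lowers its value by at most a factor $\chi$. Both inequalities in (i) follow. $\square$

### C.3 Proof of Lemma 4

Let $\bar x(\tau)=\max_ax_a(\tau)$, let $\bar x_{\min}$ be its minimum over $[0,t]$, and put $\gamma=\log(AU)>2$.

**The largest logit cannot rise far.** Define the levels $L_j=\bar x(t)-j\gamma$, and let $j^\star=\lfloor(\bar x(t)-\bar x_{\min})/\gamma\rfloor$. For $0\le j\le j^\star$, let $t_j$ be the last time at which $\bar x\le L_j$. These times are nonincreasing in $j$. By continuity, $\bar x(t_j)=L_j$ and $\bar x\ge L_j$ on $[t_j,t]$. Set
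$$\Psi_j(\tau)=\sum_a\big[x_a(\tau)-L_{j+1}\big]_+,\qquad y_j=\Psi_j(t_j)\in[\gamma,A\gamma].$$

On $[t_j,t]$, a coordinate at or below $L_{j+1}$ has softmax probability at most $e^{-\gamma}$. Since the velocities sum to zero, almost everywhere on this interval
$$\dot\Psi_j=\sum_{a:\,x_a>L_{j+1}}\dot x_a=-\sum_{a:\,x_a\le L_{j+1}}\dot x_a\le\nu Ae^{-\gamma}=\nu/U.$$
Hence $\Psi_j\le y_j+1$ on $[t_j,t]$.

At time $t_j$, every positive term of $\Psi_j$ is at most $\gamma$. Lowering the level by $\gamma$ at least doubles each such term. For $j<j^\star$ we conclude that
$$2y_j\le\Psi_{j+1}(t_j)\le y_{j+1}+1.$$
Thus $y_{j+1}-1\ge2(y_j-1)$, and
$$A\gamma\ge y_{j^\star}\ge2^{j^\star}(\gamma-1)\ge2^{j^\star-1}\gamma.$$
This gives $j^\star\le1+\log_2A$, and so
$$e^{\bar x(t)-\bar x_{\min}}\le(AU)^{2+\log_2A}.\tag{16}$$

**No logit can fall far.** Almost everywhere,
$$\frac{d}{d\tau}e^{-x_a}\le\frac{\nu}{\sum_{a'}e^{x_{a'}}}\le\nu\,e^{-\bar x_{\min}}.$$
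Integrating gives
$$e^{\bar x_{\min}-x_a(t)}\le e^{\bar x(0)-x_a(0)}+U\le\frac{1+U}{\sigma_a(x(0))}.$$
Combining this with (16),
$$\frac1{\sigma_a(x(t))}\le Ae^{\bar x(t)-x_a(t)}\le\frac{A(1+U)(AU)^{2+\log_2A}}{\sigma_a(x(0))}\le\frac{(AU)^{\kappa-1}}{\sigma_a(x(0))}.\qquad\square$$

### C.4 Proof of Lemma 5

The function $F$ is nondecreasing and $1$-Lipschitz in each coordinate, so $F(y)+T\delta\ge F(tx)$. To sample bits with means $tx_i$, sample bits with means $x_i$ and multiply them by independent $\mathrm{Bernoulli}(t)$ variables. All multipliers equal $1$ with probability $t^b\ge t^T$. Hence $F(tx)\ge t^TF(x)$. $\square$

## Appendix D: Proof of the Lower Bound (Theorem 3)

For both algorithms, $\sum_i\hat A_i=0$ and $\sum_i\hat A_i^2\le n$. Thus $u_k(a)=\frac1n\sum_i\hat A_i\mathbf 1\{o_i=a\}$, with $|\hat A_i|\le\sqrt n$ and $\|u_k\|_1\le1$. The sum of the logits is conserved.

Let $X_k=\theta_k(a^\star)$, and let $Y_k$ be minus the sum of the logits of the $h$ incorrect tokens. A reward of $1$ never has negative advantage, and a reward of $0$ never has positive advantage. So $X_k$ and $Y_k$ start at zero and are nondecreasing, with increments at most $1$. Conservation gives $\theta_k(a^\circ)=\log h+Y_k-X_k$.

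Let $\tau$ be the first step at which $X_k\ge1$ or $Y_k\ge Y^\star$. Let $z_k$ be the total probability of the incorrect tokens. For $k<\tau$, their logits are nonpositive and have average at least $-1$. By Jensen's inequality, their exponentials sum to a number in $[h/e,h]$. Since $h\ge3000$,
$$\pi_k(a^\star)\le\frac{e^2z_k}h,\qquad\pi_k(a^\circ)\ge\frac{h/e}{e+h+h/e}\ge\frac15,\qquad z_k\le e^{1-Y_k}.\tag{17}$$

**One-step drifts.** Fix $k<\tau$. If $o_1$ is incorrect, then $\bar r\le-\hat A_1\le\sqrt n$. Conditioned on this event, $\bar r$ has mean at least $\frac{n-1}n\cdot\frac12\pi_k(a^\circ)\ge\frac1{20}$. By symmetry of the responses,
$$\frac{\alpha z_k}{20}\le\mathbb E_k[Y_{k+1}-Y_k]\le\alpha\sqrt n\,z_k,\qquad\mathbb E_k[X_{k+1}-X_k]\le\alpha\sqrt n\,\pi_k(a^\star).\tag{18}$$

Let $K=\lfloor(e^{Y^\star}-1)/(60\alpha\sqrt n)\rfloor$.

**The correct logit barely moves.** By (17), (18) and $20e^2<150$,
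$$\mathbb E_k[X_{k+1}-X_k]\le\frac{150\sqrt n}{h}\,\mathbb E_k[Y_{k+1}-Y_k]=\frac{\mathbb E_k[Y_{k+1}-Y_k]}{20Y^\star}.$$
Summing over $k<\tau\wedge K$ gives $\mathbb EX_{\tau\wedge K}\le(Y^\star+1)/(20Y^\star)\le1/10$.

**The incorrect logits move only logarithmically.** Since $e^y-1\le2y$ on $[0,1]$, inequalities (17) and (18) give
$$\mathbb E_k\big[e^{Y_{k+1}}-e^{Y_k}\big]\le2\alpha\sqrt n\,z_ke^{Y_k}\le6\alpha\sqrt n.$$
Hence $\mathbb E[e^{Y_{\tau\wedge K}}-1]\le6\alpha\sqrt nK\le(e^{Y^\star}-1)/10$.

By Markov's inequality, each of the two stopping conditions holds at step $\tau\wedge K$ with probability at most $1/10$. Thus $\tau>K$ with probability at least $4/5$. On this event, (17) gives $\pi_k(a^\star)\le e^2/h$ for all $k\le K$. $\blacksquare$
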